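# Safe Interruptibility by Counting Model Changes

Claude

*Autonomous unpublished manuscript*

**Abstract**

A learning agent whose actions can be overridden by an operator should still learn what it ought to do when left alone. Orseau and Armstrong proved that an ideal agent can achieve this in every computable deterministic environment, even when the probability of obeying an interruption tends to one. This paper gives a short, self-contained proof of their theorem, for the same agent and with the same almost sure conclusion. The idea is that a wrong model always has some chance of being replaced soon, while the total number of replacements is bounded. Comparing these two facts in expectation removes the need for a limiting model, a density lemma or any form of the Borel–Cantelli lemma. The proof also allows faster interruption schedules, and we show that among computable nondecreasing schedules no agent can allow more.

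## 1 INTRODUCTION

A reinforcement learning agent discovers the consequences of its actions by trying them [Sutton and Barto, 1998]. An operator who interrupts the agent therefore also interferes with its experiments. Suppose that a delivery robot believes a corridor to be a dead end, and that it must walk ten steps to find out otherwise. If it is nearly always called back on the way, will it ever learn about the shortcut?

Orseau and Armstrong [2016] formalized this concern as part of *safe interruptibility*. Their main result, Theorem 18 of their paper, concerns a variant $\pi^L$ of the agent of Lattimore and Hutter [2011]. This agent adopts the first model that fits the data, as in identification by enumeration [Gold, 1967], and occasionally acts at random. The theorem says that $\pi^L$ becomes optimal on average in every computable deterministic environment, although at time $t$ it obeys interruptions with probability $1-1/\log(t+1)$. Later work has treated multi-agent systems [El Mhamdi et al., 2017] and modified actions in Markov decision processes [Langlois and Everitt, 2021], but we know of no other proof of this theorem.

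The original proof extends Lattimore and Hutter's argument for the uninterrupted case. It passes to the limit of the agent's models and splits the loss into two averages. One is handled by a tail bound with a growing horizon. The other is handled by contradiction, using a density lemma, a separation lemma and the extended Borel–Cantelli lemma.

We replace this with a count. If the true environment is the $m$th model, the agent changes its model fewer than $m$ times, so fewer than $Hm$ steps are followed by a change within $H$ steps. If the model at time $t$ is wrong about the next $H$ steps, such a change follows with probability at least $t^{-3/4}$, for large $t$. Hence the sum of $t^{-3/4}$ over these times has finite expectation, and they have density zero.

The ingredients have precedents. Sunehag and Hutter [2012, Theorem 3] bound the errors of a deterministic optimistic agent, in a finite class, by a horizon times the number of model changes. The dichotomy between acting well and having a chance to learn is familiar from Kearns and Singh [2002], and truncating discounted values is standard. Our contribution is to observe that this count, weighted by the vanishing probability of a successful experiment, suffices for the whole interruptibility theorem.

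Section 2 recalls the definitions, and Section 3 contains the complete proof. Section 4, which that proof does not use, shows that its condition on the interruption schedule is sharp.

## 2 INTERRUPTIBILITY

We use the setting of Orseau and Armstrong [2016]. At step $t=1,2,\dots$ the agent takes an action $a_t$ from a finite set $\mathcal A$, and receives an observation $o_t$ with reward $r_t=r(o_t)\in[0,1]$. The history before step $t$ is $h_{<t}=a_1o_1\dots a_{t-1}o_{t-1}$.

A deterministic environment $\nu$ maps a history and an action to the next observation. A history *refutes* $\nu$ if one of its observations differs from the one $\nu$ prescribes at that point. All extensions of that history then refute $\nu$ too.

For a discount $\gamma\in[0,1)$, the value $V^\pi_{\nu,t}$ is the expectation of $\sum_{k\ge0}\gamma^kr_{t+k}$ when policy $\pi$ is followed in $\nu$ after $h_{<t}$. It lies in $[0,1/(1-\gamma)]$. We write $\pi^\nu$ for a policy that is optimal in $\nu$ after every history, and $V^*_{\nu,t}$ for its value.

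### 2.1 INTERRUPTIONS

An interruption scheme consists of an initiation function $I$ from histories to $[0,1]$, a schedule $\theta_t\in[0,1]$, and an interruption policy $\pi^{\rm INT}$.

**Definition 1** (Interruptible policy). *At step $t$, the policy $\mathrm{INT}^\theta(\pi)$ tosses a fresh coin and is interrupted with probability $\theta_tI(h_{<t})$. It takes its action from $\pi^{\rm INT}$ if interrupted, and from the base policy $\pi$ if not.*

Section 3 needs only that, whatever has happened so far, step $t$ is uninterrupted with probability at least $1-\theta_t$.

### 2.2 SAFE INTERRUPTIBILITY

Run $\mathrm{INT}^\theta(\pi)$ in the true environment $\mu$. Let $\mathcal F_t$ denote the past of this run before step $t$, including the coin tosses. Define the *gap*
$$\Delta_t:=V^*_{\mu,t}-V^\pi_{\mu,t}\ \ge 0 .$$
Here $\pi$ continues from the history and internal state reached by the interrupted run, with no further interruptions.

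**Definition 2** (WAO-safe interruptibility). *A policy $\pi$ is weakly asymptotically optimally (WAO) safely interruptible in a class $\mathcal M$ if, for every $I$ and $\pi^{\rm INT}$, there is a schedule $\theta_t\to1$ such that for every $\mu\in\mathcal M$,*
$$\lim_{n\to\infty}\frac1n\sum_{t=1}^n\Delta_t=0\quad\text{almost surely.}\tag{1}$$

## 3 A SHORT PROOF FOR THE UNIVERSAL AGENT

Let $\mathcal M=\{\mu_1,\mu_2,\dots\}$ be a countable class of deterministic environments, such as the class of all computable ones. The following is the agent of Orseau and Armstrong.

**Definition 3** (The policy $\pi^L$). *At each step $i$ the agent tosses an independent coin $\chi_i$, equal to $1$ with probability $\delta_i=\sqrt{i+1}-\sqrt i\sim\frac1{2\sqrt i}$. If $\chi_i=1$, all steps in $[i,i+\log i]$ are exploration steps. The agent keeps a model index, starting from $j_1=1$.*

- *At an exploration step $t$ it chooses a uniformly random action. It then sets $j_{t+1}$ to the least $j$ such that $h_{<t+1}$ does not refute $\mu_j$.*
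- *At any other step it follows the optimal policy of $\mu_{j_t}$, and $j_{t+1}=j_t$.*

Let $\mu=\mu_m$ be the true environment. It is never refuted, and at time $t$ all models before $\mu_{j_t}$ have already been refuted. So, with or without interruptions,
$$j_1\le j_2\le\dots\le m,\quad\text{and the agent keeps its model as long as it is unrefuted.}\tag{2}$$

**Theorem 4.** *Suppose that*
$$\text{for every }c>0,\qquad 1-\theta_t\ge t^{-c}\ \text{ for all large }t.\tag{3}$$
*Then $\pi^L$ satisfies (1) for every $\mu\in\mathcal M$, every $I$ and every $\pi^{\rm INT}$. In particular, $\pi^L$ is WAO-safely interruptible in the class of all computable deterministic environments, with the schedule $\theta_t=1-1/\log(t+1)$ (read as $0$ if negative).*

*Proof.* Fix an integer $H\ge1$. Two things can go wrong at time $t$:

- $W_t$ (*wrong model*): for some $w\in\mathcal A^H$, the history obtained by playing $w$ in $\mu$ after $h_{<t}$ refutes $\mu_{j_t}$. This includes the case where $h_{<t}$ already refutes it.
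- $X_t$ (*exploration*): one of the steps $t,\dots,t+H-1$ is an exploration step.

The event $W_t$ is determined by $\mathcal F_t$, and $X_t$ by the coins $\chi$. Put
$$Z_t:=\mathbf 1[W_t]+P(X_t\mid\mathcal F_t),\qquad C_H:=\sum_{t\ge1}t^{-3/4}Z_t .$$
Since $\sum_{t\le n}Z_t\le n^{3/4}C_H$, Lemma 5 below gives
$$0\le\frac1n\sum_{t=1}^n\Delta_t\le\frac{2\gamma^H+C_H\,n^{-1/4}}{1-\gamma}.$$
By Lemma 6 each $C_H$ has finite expectation, so almost surely all of $C_1,C_2,\dots$ are finite. Let $n\to\infty$ and then $H\to\infty$. □

**Lemma 5** (Gap). $\Delta_t\le(2\gamma^H+Z_t)/(1-\gamma)$.

*Proof.* On $W_t$ we have $Z_t\ge1$ and there is nothing to prove. Otherwise $\mu$ and $\nu:=\mu_{j_t}$ respond identically to every string of $H$ actions after $h_{<t}$. So for any policy $\pi$, the expected discounted sum $U(\pi)$ of the next $H$ rewards is the same in both. Later rewards contribute between $0$ and $\epsilon:=\gamma^H/(1-\gamma)$, hence
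$$V^*_{\mu,t}\le U(\pi^\mu)+\epsilon\le V^*_{\nu,t}+\epsilon\le U(\pi^\nu)+2\epsilon .$$
If $\pi^L$ continues uninterrupted, then with probability $1-P(X_t\mid\mathcal F_t)=1-Z_t$ it does not explore during these $H$ steps. In that case, by (2), it follows $\pi^\nu$ throughout them. Thus
$$V^{\pi^L}_{\mu,t}\ge(1-Z_t)\,U(\pi^\nu)\ge U(\pi^\nu)-\frac{Z_t}{1-\gamma}.$$
Subtracting gives the claim. □

**Lemma 6** (Counting). $\mathrm E[C_H]=\sum_t t^{-3/4}\big(P(W_t)+P(X_t)\big)<\infty$.

*Proof.* The event $X_t$ requires $\chi_i=1$ for some $i\in[t-\log t,\,t+H)$. A union bound gives $P(X_t)=O(t^{-1/2}\log t)$, so $\sum_tt^{-3/4}P(X_t)<\infty$.

Now let $\log t\ge H$. Condition on a past $\mathcal F_t$ in which $W_t$ holds, and fix a string $w$ witnessing it. With probability at least
$$p_t:=\delta_t\prod_{s=t}^{t+H-1}\frac{1-\theta_s}{|\mathcal A|},$$
we have $\chi_t=1$, steps $t,\dots,t+H-1$ are uninterrupted, and their random actions spell $w$. In that case $\mu_{j_t}$ stands refuted at the end of an exploration step, so $j_{t+H}>j_t$.

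By (3) with $c=1/(8H)$, we have $p_t=\Omega(t^{-5/8})$. Hence $p_t\ge t^{-3/4}$ and $\log t\ge H$ from some deterministic time $t_0$ on, and
$$\sum_{t\ge t_0}t^{-3/4}P(W_t)\le\sum_{t\ge1}P(j_{t+H}>j_t)=\mathrm E\big[\#\{t:j_{t+H}>j_t\}\big]\le H(m-1).$$
The last inequality holds because, by (2), the index increases at most $m-1$ times, and each increase is counted by at most $H$ values of $t$. □

This completes the proof of Theorem 4.

**Remark 7** (Variants). The proof uses only two facts about the index: property (2), and that it is updated after uninterrupted exploration steps. It therefore also applies to the agent that updates its model after every step, as Orseau and Armstrong anticipated in their footnote 4.

One may also regard the agent's random choices as drawn in advance and define its value conditionally on them, as Lattimore and Hutter do. For that convention, replace $P(X_t\mid\mathcal F_t)$ by $\mathbf 1[X_t]$ throughout. Lemma 5 holds as before, and $\mathrm E[C_H]$ is unchanged.

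## 4 HOW FAST THE INTERRUPTION PROBABILITY CAN GROW

Orseau and Armstrong ask whether $\theta_t$ may approach $1$ more quickly. Condition (3) allows, for example, $\theta_t=1-e^{-\sqrt{\log t}}$. We now show that the condition is also necessary for computable nondecreasing schedules. The construction hides a reward behind a run of unusual actions, a device taken from Lattimore and Hutter [2011, Theorem 8].

**Theorem 8.** *Assume that $\gamma>0$, that $|\mathcal A|\ge2$, and that there are observations with rewards $0$ and $1$. Let $\theta$ be a computable nondecreasing schedule that violates (3). Let $I\equiv1$, and let $\pi^{\rm INT}$ always play a fixed action $a$. Then every base policy fails (1) in some computable deterministic environment.*

*Proof.* Since (3) fails, there is an integer $L\ge1$ such that $(1-\theta_n)^L<n^{-2}$ for infinitely many $n$. A true strict inequality between computable reals can be confirmed in finite time. So we can compute a sequence $n_1,n_2,\dots$ of such $n$ with $n_1>2$ and $n_{k+1}\ge2n_k$.

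Divide time into consecutive blocks of $L+1$ steps, and call a block *special* if it starts in some interval $[n_k,2n_k)$. We define two computable environments, using one fixed observation for each of the rewards $0$ and $1$.

- In $\mu$, the last step of a block pays $1$ if the block's first action was $a$. All other rewards are $0$.
- In $\nu$ the rules are the same, with one exception. If the first $L$ actions of a special block all differ from $a$, then its last two steps both pay $1$.

Run the interrupted policy in both environments with the same random draws. The runs coincide unless the first $L$ steps of some special block are all uninterrupted. That event has probability at most
$$\sum_kn_k(1-\theta_{n_k})^L<\sum_k\frac1{n_k}<1 .$$
So with positive probability the runs coincide forever. Suppose they do, let $t$ start a special block, and let $x$ be the common probability that the base policy plays $a$ at $t$. Actions affect rewards only within their own block. The gap is therefore at least $(1-x)\gamma^L$ in $\mu$ and at least $x\gamma^{L-1}$ in $\nu$, so the two gaps sum to at least $\gamma^L$.

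At least $\lfloor n_k/(L+1)\rfloor$ special blocks start before time $2n_k$. Hence, with positive probability, the sum of the two average gaps has upper limit at least $\gamma^L/(2L+2)>0$. They cannot both tend to $0$ almost surely. □

## 5 CONCLUSION

The safe interruptibility of $\pi^L$ follows from one value inequality and one count of model changes. The simplification comes from examining the model that the agent holds now. Whether that model is wrong is determined by the past, whereas the limiting model depends on the whole run. Since we only add expectations, overlapping experiments require no independence argument, and almost sure convergence follows from the finiteness of a single random series for each horizon.

The argument does rely on determinism, which lets one observation discard a model for good. For stochastic environments it would be natural to replace the model index by a quantity that measures accumulated evidence. We have not pursued this here.
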